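# A Short Proof of the Concentration of Fractional Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**—François, Wertz, and Verleysen stated that, for every $p>0$, the $p$-norm of a random vector with independent and identically distributed components concentrates: the ratio of its standard deviation to its expectation vanishes as the dimension grows. This paper proves their theorem in a few lines from the strong law of large numbers, one convexity inequality, and Fatou's lemma. The proof needs no truncation and treats all exponents at once. The same argument, applied after removing one component, gives their exact rate of concentration whenever the quantities in its statement are finite. Earlier complete proofs of this rate assume higher moments and use deeper limit theorems. The order of the moment assumed in each theorem cannot be lowered.

**Index Terms**—Distance concentration, fractional distances, relative variance, Fatou's lemma.

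## 1 Introduction

A nearest neighbor search is informative only if some points are noticeably closer to the query than others. In high dimension this often fails, because distances cluster around a common value. François, Wertz, and Verleysen [1] argued that no choice of $p$-norm, fractional or not, removes the effect. Their main result [1, Theorem 5] says that the relative spread of the norm tends to zero when the components are independent and identically distributed (i.i.d.). Its refinement [1, Theorem 6] gives the exact rate.

By the law of large numbers, the rescaled norm converges almost surely. The difficulty is to deduce from this the behavior of its expectation and variance. The idea used here is to bound the squared error by a second sample average. That average converges to its own expectation, and Fatou's lemma then finishes the proof.

Section 2 reviews the known proofs. Section 3 states the results, and Section 4 contains their proofs. Section 5 compares the arguments and credits their ingredients.

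## 2 State of the Art

### 2.1 The Relative Variance

Fix $p>0$. Let $X_1,X_2,\dots$ be i.i.d. real random variables, and let $X=(X_1,\dots,X_d)$. Write

$$\|X\|_p=\Big(\sum_{i=1}^d|X_i|^p\Big)^{1/p},\qquad \mu=\mathrm E|X_1|^p,\qquad \sigma^2=\mathrm{Var}(|X_1|^p).$$

As in [1], the *relative variance* is

$$RV_d=\frac{\sqrt{\mathrm{Var}\|X\|_p}}{\mathrm E\|X\|_p}.$$

All limits are taken as $d\to\infty$.

### 2.2 Concentration of the Norm

Demartines [2] described the expectation and variance of the euclidean norm. Beyer et al. [3] linked concentration to nearest neighbor search, and Aggarwal et al. [4] proposed fractional exponents as a remedy. François et al. considered all exponents together.

**Theorem 1: François et al.** [1, Theorems 5 and 6]. *For i.i.d. components, $RV_d\to0$ and $\sqrt d\,RV_d\to\sigma/(p\mu)$.*

The moment hypotheses are implicit in [1], where $\mu$, $\sigma$, and $\mathrm{Var}\|X\|_p$ are treated as finite. The proof goes through separate asymptotic formulas for the expectation and the variance. It exchanges limits and integrals without a dominating function, and it uses a factorization of $a^p-b^p$ that requires an integer $p$.

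Biau and Mason supplied a precise statement and a complete proof.

**Theorem 2: Biau and Mason** [5, Proposition 2]. *If $0<\mathrm E|X_1|^{\max(2,p)}<\infty$, then $RV_d\to0$.*

They first prove a truncation criterion for the convergence of expectations. They then give two sufficient conditions for it, one through convexity, symmetry, and dominated convergence, the other through Hölder's inequality. The limit of $d^{-r/p}\mathrm E\|X\|_p^r$ follows from the first condition when $r\ge p$ and from the second when $r<p$. Finally, they compare $r=1$ with $r=2$.

### 2.3 Rate of Concentration

**Theorem 3: Biau and Mason** [5, Proposition 3]. *If $0<\mathrm E|X_1|^{\max(4,3p)}<\infty$, then $\sqrt d\,RV_d\to\sigma/(p\mu)$.*

The proof expands two moments of the norm to second order. The remainders are controlled by a quoted theorem on the rate of convergence in the law of large numbers.

**Theorem 4: Paouris et al., adapted** [6, proof of Theorem 3.2]. *If $p\ge1$ and $0<\mathrm E|X_1|^{3p}<\infty$, then $d^{1-2/p}\,\mathrm{Var}\|X\|_p\to\mu^{2/p-2}\sigma^2/p^2$.*

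This proof combines the central limit theorem, the delta method, and uniform integrability, the last obtained from a third-moment bound by symmetrization. It does not cover fractional norms.

In a different direction, Tyukin et al. [7] obtain exponential tail bounds under an exponential moment assumption and study their uniformity in $p$.

## 3 Theoretical Results

This section contains the statements only. Theorems 5 and 6 carry the same numbers as their counterparts in [1]. When $0<\mu<\infty$, set

$$Y_i=\frac{|X_i|^p}{\mu},\qquad M_d=\frac1d\sum_{i=1}^dY_i,\qquad N_d=M_d^{1/p}=\frac{\|X\|_p}{(d\mu)^{1/p}}.$$

Thus $Y_i\ge0$, $\mathrm EY_i=1$, and $RV_d=\sqrt{\mathrm{Var}\,N_d}\,/\,\mathrm EN_d$.

### 3.1 All $p$-Norms Concentrate

**Lemma 1.** *If $0<\mathrm E|X_1|^{\max(2,p)}<\infty$, then $\mathrm E(N_d-1)^2\to0$.*

The main theorem follows at once.

**Theorem 5.** *Let $p>0$, and let the $X_i$ be i.i.d. with $0<\mathrm E|X_1|^{\max(2,p)}<\infty$. Then*

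$$\frac{\mathrm E\|X\|_p}{d^{1/p}}\to\mu^{1/p}\qquad\text{and}\qquad\frac{\sqrt{\mathrm{Var}\|X\|_p}}{\mathrm E\|X\|_p}\to0.$$

### 3.2 The Exact Rate

The second lemma allows the $p$th root to be replaced by its tangent at $1$. Let

$$R(x)=x^{1/p}-1-\frac{x-1}{p},\qquad x\ge0.$$

**Lemma 2.** *If $0<\mathrm E|X_1|^{\max(2,2p)}<\infty$, then $d\,\mathrm E[R(M_d)^2]\to0$.*

**Theorem 6.** *Let $p>0$, and let the $X_i$ be i.i.d. with $0<\mathrm E|X_1|^{\max(2,2p)}<\infty$. Then*

$$\frac{\mathrm{Var}\|X\|_p}{d^{2/p-1}}\to\frac{\mu^{2/p-2}\sigma^2}{p^2}\qquad\text{and}\qquad\sqrt d\,\frac{\sqrt{\mathrm{Var}\|X\|_p}}{\mathrm E\|X\|_p}\to\frac{\sigma}{p\mu}.$$

The first limits in Theorems 5 and 6 are the two lemmas of [1], which are obtained here as by-products.

### 3.3 The Moment Hypotheses

Since $|X_1|\le\|X\|_p\le d^{1/p}\max_{i\le d}|X_i|$, the ratio $RV_d$ is defined and finite exactly when $0<\mathrm EX_1^2<\infty$. Likewise, $\sigma$ is finite exactly when $\mathrm E|X_1|^{2p}<\infty$. Hence Theorem 6 assumes only that its statement makes sense, and so does Theorem 5 for $p\le2$.

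For $p>2$, Theorem 5 also assumes $\mu<\infty$, as do [1] and [5]. This assumption cannot be dropped or replaced by a moment of lower order.

**Proposition 1.** *Let $2<\beta<p$ and $\mathbf P(X_i>t)=t^{-\beta}$ for $t\ge1$. All moments of positive order less than $\beta$ are finite, but $\inf_dRV_d>0$.*

### 3.4 The Independence Hypothesis

The proof of Theorem 5 uses independence only through the law of large numbers, so it extends without change.

**Proposition 2.** *Theorem 5 remains true if $(X_i)$ is stationary and ergodic, or if the $X_i$ are identically distributed and pairwise independent.*

## 4 Proofs

Section 4.1 is the entire proof of the main theorem. None of the results of Section 2 is used below.

### 4.1 Proof of Theorem 5

#### 4.1.1 Proof of Lemma 1

Let $q=\max(1,2/p)$, so that $\alpha=\mathrm E(1+Y_1)^q$ is finite by hypothesis. By the convexity of $x\mapsto(1+x)^q$,

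$$(N_d-1)^2\le\max(1,M_d)^{2/p}\le(1+M_d)^q\le\frac1d\sum_{i=1}^d(1+Y_i)^q=:A_d.\tag{1}$$

The strong law of large numbers gives $M_d\to1$ and $A_d\to\alpha$ almost surely. The nonnegative variables $A_d-(N_d-1)^2$ therefore tend to $\alpha$ almost surely. Since $\mathrm EA_d=\alpha$, Fatou's lemma yields

$$\alpha\le\liminf\mathrm E\big[A_d-(N_d-1)^2\big]=\alpha-\limsup\mathrm E(N_d-1)^2.\tag{2}$$

Hence $\mathrm E(N_d-1)^2\to0$. □

#### 4.1.2 Proof of Theorem 5

We have $\mathrm E(N_d-1)^2=\mathrm{Var}\,N_d+(\mathrm EN_d-1)^2$. By Lemma 1, $\mathrm{Var}\,N_d\to0$ and $\mathrm EN_d\to1$, which gives both limits. □

### 4.2 Proof of Theorem 6

#### 4.2.1 Proof of Lemma 2

Now take $q=\max(2,2/p)$, and define $\alpha$ and $A_d$ as above with this exponent. Again $\mathrm EA_d=\alpha<\infty$ and $(1+M_d)^q\le A_d$, while $M_d\to1$ and $A_d\to\alpha$ almost surely.

**Step 1: Bounding the remainder.** Let $g(x)=(x-1)^3(1+x)^{q-4}$. There is a constant $C$, depending only on $p$, such that

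$$R(x)^2\le C\,(x-1)\,g(x)\qquad(x\ge0).\tag{3}$$

Indeed, the ratio of $R(x)^2$ to $(x-1)^4(1+x)^{q-4}$ is continuous on $[0,\infty)\setminus\{1\}$. It is bounded near $1$, where $R(x)=O((x-1)^2)$, and near infinity, where $R(x)^2=O(x^q)$.

The derivative

$$g'(x)=3(x-1)^2(1+x)^{q-4}+(q-4)(x-1)^3(1+x)^{q-5}$$

is continuous and vanishes at $1$. Since $|x-1|\le1+x$, we have, with $K=3+|q-4|$,

$$|g(x)|\le(1+x)^{q-1},\qquad|g'(x)|\le K(1+x)^{q-2}.\tag{4}$$

**Step 2: Removing one component.** The variable $M_d'=M_d-Y_1/d$ lies in $[0,M_d]$ and is independent of $Y_1$. Using first the symmetry of $M_d$ in $Y_1,\dots,Y_d$, and then $\mathrm E(Y_1-1)=0$, we get

$$\mathrm E\big[(M_d-1)g(M_d)\big]=\mathrm E\big[(Y_1-1)g(M_d)\big]=\mathrm E\big[(Y_1-1)\big(g(M_d)-g(M_d')\big)\big].\tag{5}$$

All terms are integrable: by (4), the variables $(Y_i-1)g(M_d)$ and $g(M_d')$ are bounded in absolute value by $\max_{j\le d}(1+Y_j)^q\le dA_d$. Combining (3) and (5) gives

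$$d\,\mathrm E[R(M_d)^2]\le C\,\mathrm EW_d,\qquad\text{where } W_d=d\,(Y_1-1)\big(g(M_d)-g(M_d')\big).\tag{6}$$

**Step 3: Applying Fatou's lemma.** At each sample point, the mean value theorem gives $W_d=(Y_1-1)\,Y_1\,g'(\xi_d)$ for some $\xi_d\in[M_d',M_d]$. Both endpoints tend to $1$ almost surely, so $W_d\to0$ almost surely. By (4) and $q\ge2$,

$$|W_d|\le K(1+Y_1)^2(1+M_d)^{q-2}\le K\max(1+Y_1,\,1+M_d)^q\le K\big[(1+Y_1)^q+A_d\big].$$

The right-hand side and its almost sure limit both have expectation $2K\alpha$. As in (2), Fatou's lemma applied to the right-hand side minus $|W_d|$ gives

$$2K\alpha\le2K\alpha-\limsup\mathrm E|W_d|.$$

Thus $\mathrm E|W_d|\to0$, and (6) proves the lemma. □

#### 4.2.2 Proof of Theorem 6

By the definition of $R$,

$$\sqrt d\,(N_d-1)=\frac{\sqrt d\,(M_d-1)}{p}+\sqrt d\,R(M_d).$$

The first term on the right has standard deviation exactly $\sigma/(p\mu)$. That of the second tends to zero by Lemma 2. The triangle inequality for standard deviations gives $\sqrt{d\,\mathrm{Var}\,N_d}\to\sigma/(p\mu)$. Both claims follow, since $\|X\|_p=(d\mu)^{1/p}N_d$ and $\mathrm EN_d\to1$ by Theorem 5. □

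### 4.3 Proof of Proposition 1

The claim about moments is immediate. Let $L=\|X\|_p/d^{1/\beta}$, and fix $t\ge1$. Since $\|X\|_p\ge\max_{i\le d}X_i$,

$$\mathbf P(L>t)\ge1-\big(1-t^{-\beta}/d\big)^d\ge1-\exp(-t^{-\beta}).\tag{7}$$

For an upper bound, let $V_i=\big(X_i/(t\,d^{1/\beta})\big)^p$. If $L>t$, then $\sum_iV_i>1$, and so $\sum_i\min(1,V_i)\ge1$. Markov's inequality gives

$$\mathbf P(L>t)\le d\int_0^1\mathbf P(V_1>s)\,\mathrm ds\le t^{-\beta}\int_0^1s^{-\beta/p}\,\mathrm ds=\frac{p}{p-\beta}\,t^{-\beta}.$$

Integrating over $t\ge1$ shows that $\mathrm EL\le b$ for a finite $b$ independent of $d$. By (7),

$$\mathrm{Var}\,L\ge\mathbf P(L>b+1)\ge1-\exp\big(-(b+1)^{-\beta}\big).$$

Hence $RV_d=\sqrt{\mathrm{Var}\,L}\,/\,\mathrm EL$ is bounded away from zero. □

### 4.4 Proof of Proposition 2

Section 4.1 uses two properties of the sequence. The first is that the $X_i$ have a common distribution. The second is that $d^{-1}\sum_{i\le d}f(X_i)\to\mathrm Ef(X_1)$ almost surely whenever $f(X_1)$ is integrable. The latter is Birkhoff's theorem [8] for stationary ergodic sequences, and Etemadi's theorem [9] for pairwise independent, identically distributed ones. □

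## 5 About the Simplicity of the Proofs

### 5.1 The Concentration Theorem

The closest earlier proof is that of Biau and Mason [5]. Bounding a convex function of the sample mean by the mean of its values is already part of their argument, in the convex case. Applying Fatou's lemma to a convergent majorant minus the error is also classical; see Pratt [10] and Novinger [11].

The simplification comes from applying these two ideas to the squared error itself, with the single exponent $q$ of (1). This removes the truncation criterion, its two sufficient conditions, the split into convex and concave cases, and the separate limits for two moments. What remains is (1) and (2), under the same hypothesis as in [5].

Lemma 1 could also be deduced from the $L^q$ form of the law of large numbers. That theorem already contains the passage from almost sure to mean convergence, which (2) carries out directly.

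### 5.2 The Rate

The linearization in Section 4.2.2 is that of the delta method. Identity (5) is the leave-one-out step of Stein's method [12]. It is closely related to the zero bias transformation of Goldstein and Reinert [13], and Barbour, Ross, and Wen [14] apply it to powers, together with the mean value theorem, to bound central moments.

The step specific to this proof is the choice of $g$ in (3). This function is smooth at $0$, flat at $1$, and grows no faster than the available moment allows. These properties reduce the rate to the Fatou argument already used for the main theorem. Table 1 compares the result with the earlier proofs.

TABLE 1
Complete Proofs of the Exact Rate

| Proof | Exponents | Moment order | Main tools |
|---|---|---|---|
| Biau and Mason [5] | $p>0$ | $\max(4,3p)$ | Two second-order expansions, Hölder's inequality, a rate theorem for the law of large numbers |
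| Paouris et al. [6] | $p\ge1$ | $3p$ | Central limit theorem, delta method, symmetrization, uniform integrability |
| Section 4.2 | $p>0$ | $\max(2,2p)$ | Strong law, identity (5), mean value theorem, Fatou's lemma |

## 6 Conclusions

The concentration of all $p$-norms follows from one pointwise inequality, the strong law of large numbers, and Fatou's lemma. The argument also shows that

- the exact rate $\sigma/(p\mu\sqrt d)$ holds whenever its statement makes sense, and needs neither the central limit theorem nor a tail estimate;
- concentration persists for stationary ergodic components and for pairwise independent, identically distributed ones.

The moment orders $\max(2,p)$ and $\max(2,2p)$ in the two theorems are the smallest possible.
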